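# Sampling Subgraphs of Sparse Graphs by Crawling: A Dichotomy and an Exact Branching Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

A crawler that starts from uniformly sampled vertices sees some parts of a graph far more often than others. We ask which small subgraphs it can nevertheless sample uniformly, using degree, neighbor and adjacency queries, with no preprocessing and no mixing assumption.

Fix a pattern $H$ without isolated vertices and a nowhere dense class of graphs closed under subgraphs, such as the planar graphs. Suppose the largest number of copies of $H$ on $n$ vertices is $n^{f+o(1)}$ with $f\ge1$. We prove a dichotomy with an explicit criterion. Either an exactly uniform copy costs $O(n^{f+\delta}/\#H)$ expected queries for every $\delta>0$, or approximate sampling costs $\Omega(n)$ queries even when there are $\Theta(n^f)$ copies. For a 3-connected pattern in a planar graph the cost is $n^{1+o(1)}/\#H$, which is optimal up to the $o(1)$.

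We also treat graphs for which only a bound $\kappa$ on the degeneracy is known. There a branching random walk samples every such pattern exactly, with no logarithmic overhead. Given random edges, it improves the fractional edge cover bound $|E|^{\rho}/\#H$ to $|E|^{a}\kappa^{2(\rho-a)}/\#H$, where $a$ is the independence number of $H$.

## 1. Introduction

Large networks are usually measured by sampling a few vertices and crawling outward from them. Ribeiro and Towsley [1] observed that the vertices that are easy to sample are not distributed as estimators need them to be. Their Frontier Sampling (FS) coordinates many walkers so that uniform vertices lead to nearly uniform edges, even in a poorly connected graph. They use these edges to estimate degree correlations and clustering.

Such characteristics are statistics of small subgraphs. This suggests a general question: *which subgraphs can be sampled uniformly by crawling from uniform vertices, and at what cost?*

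There is a natural benchmark. If the graphs under study contain at most $U$ copies of $H$, an ideal rejection sampler would hit each copy with probability $1/U$ at constant cost. One sample would then cost $U/\#H$. For unrestricted graphs with random edge queries this is achievable [2, 3]. Sparse graphs have a much smaller $U$. The cube, for instance, can occur on the order of $|E|^4$ times in general, but only $O(n)$ times in a planar graph. The proofs of such bounds order all the vertices of the graph, and a crawler cannot afford to compute that order.

### Contributions

1. **A dichotomy (Theorem 3.1).** For every nowhere dense class closed under subgraphs, and every pattern with $f\ge1$, we decide whether the benchmark can be met up to a factor $n^\delta$. When it cannot, linearly many queries are needed. In classes of bounded expansion with $\#H=\Theta(n^f)$, sampling to a small fixed accuracy therefore costs either $O(1)$ or $\Omega(n)$.

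2. **An exact sampler under degeneracy alone (Theorem 5.1).** Given a bound $\kappa$ on the degeneracy, a pattern with $h$ vertices costs $O(n^a\kappa^{h-a}/\#H)$ expected queries from random vertices. It costs $O(|E|^a\kappa^{2(\rho-a)}/\#H)$ from random edges.

Throughout, the pattern is fixed and has no isolated vertices, and we count queries rather than computation.

### Outline

Section 2 fixes notation. Section 3 states the dichotomy and proves its negative side, and Section 4 proves its positive side. Section 5 presents the branching sampler, and Section 6 derives estimators. Section 7 reviews earlier work and Section 8 discusses what remains open.

## 2. Definitions

Let $G=(V,E)$ be a simple undirected graph on $n$ vertices with distinct, comparable identifiers. As in [1], $E$ contains both orientations of each edge, and $d=|E|/n$ is the average degree.

At unit cost a crawler may:

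- draw a uniform vertex;
- ask for a degree;
- ask for the $i$-th neighbor of a vertex;
- ask whether two vertices are adjacent.

Uniform random edges are available only where stated. In [1] one query returns a whole neighbor list. Our upper bounds hold in that stronger model too. Our lower bound is for the model above.

The pattern $H$ has $h$ vertices. A *copy* is an injective homomorphism from $H$ to $G$, and $\#H$ is the number of copies. Samplers assume $\#H>0$. Hidden constants may depend on $H$, on the graph class and on $\delta$.

A *trial* returns a copy or fails. Suppose it returns each copy with the same probability $p$, at expected cost $c$. By Wald's identity, repeating it until it succeeds gives an exactly uniform copy at expected cost $c/(p\,\#H)$.

**Sparse graphs.** Given a linear order on $V$, a vertex $u$ is *weakly $r$-reachable* from $v$ if some path of length at most $r$ from $v$ to $u$ has $u$ as its highest vertex. Let $\mathrm{wcol}_r(G)$ be the least $w$ such that, in some order, each vertex weakly $r$-reaches at most $w$ vertices, itself included.

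A class $\mathcal C$ closed under subgraphs has *bounded expansion* if $\mathrm{wcol}_r$ is bounded on $\mathcal C$ for each $r$. It is *nowhere dense* if $\mathrm{wcol}_r(G)\le n^{o(1)}$ on $\mathcal C$ for each $r$. These are equivalent to the usual definitions. Classes that exclude a minor or a topological minor have bounded expansion [4, 5]. Below, "weakly reachable" always means $r=h$.

The *degeneracy* of $G$ is the least $\kappa$ such that, in some order, each vertex has at most $\kappa$ higher neighbors. It is within a factor two of the arboricity.

**Petals.** For $P\subseteq V(H)$, let $\partial P$ be the set of vertices outside $P$ with a neighbor in $P$. A *petal family* consists of disjoint nonempty connected sets $P_1,\dots,P_j\subseteq V(H)$ with no edges between them. Its *$N$-fold blow-up* replaces each $P_i$ by $N$ disjoint replicas, each attached to $\partial P_i$ as $P_i$ was.

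The family is *duplicable* if all its blow-ups belong to $\mathcal C$. Let $f$ be the largest size of a duplicable family. Blow-ups give $\Omega(n^f)$ copies. In a nowhere dense class there are at most $n^{f+o(1)}$ (see [6, 7]; this also follows from Section 4).

## 3. Exposed vs. hidden patterns

Call $H$ *exposed* in $\mathcal C$ if every duplicable family of size $f$ satisfies
$$\bigcup_{i=1}^f(P_i\cup\partial P_i)=V(H).$$
Otherwise call $H$ *hidden*.

**Theorem 3.1.** *Let $\mathcal C$ be nowhere dense and closed under subgraphs, let $f\ge1$, and let $G\in\mathcal C$ with $n$ known.*

**(I)** *If $H$ is exposed, then for every $\delta>0$ an exactly uniform copy can be sampled with $O(n^{f+\delta}/\#H)$ expected queries. If $\mathcal C$ has bounded expansion, $n^\delta$ can be replaced by $2^{O(\sqrt{\log n})}$.*

**(II)** *Let $H$ be exposed and let $\mathcal C$ have bounded expansion. Given $0<\varepsilon<1/2$ and $R\ge1$ with $\#H\ge n^f/R$, a copy within total variation distance $\varepsilon$ of uniform can be sampled with $R\cdot2^{O(\sqrt{\log(R/\varepsilon)})}$ expected queries.*

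**(III)** *If $H$ is hidden, there is $\varepsilon_0>0$ with the following property. Suppose an algorithm, on all of $\mathcal C$, samples within distance $\varepsilon_0$ of uniform, or estimates $\#H$ within a factor $1\pm\varepsilon_0$ with probability $2/3$. Then it makes $\Omega(n)$ expected queries on arbitrarily large graphs with $\#H=\Theta(n^f)$, even if it may draw random edges.*

**Examples.** Let $\mathcal C$ be the planar graphs. A duplicable petal has $|\partial P|\le2$, since otherwise its blow-up has a $K_{3,3}$ minor.

If $H$ is planar and 3-connected, this forces $P\cup\partial P=V(H)$. Hence $f=1$, $H$ is exposed, and the cost is $n^{1+o(1)}/\#H$. Disjoint copies placed among isolated vertices show that $\Omega(n/\#H)$ is necessary. The same argument covers $k$-connected patterns in the graphs with no $K_{k,s}$ minor.

Now let $H$ be the tree whose center has three neighbors, each carrying two leaves. Every duplicable petal contains a leaf, so $f=6$. None of the six leaves is adjacent to the center, so $H$ is hidden.

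*Proof of (III).* Take a duplicable family of size $f$ and a vertex $z$ outside every $P_i\cup\partial P_i$. Let $G_N$ be the $N$-fold blow-up, so $n=\Theta(N)$.

For any copy in $G_N$, the components of the preimages of the replicas form a petal family. Its blow-ups embed in larger graphs $G_{N'}$, so it is duplicable. Thus a copy meets at most $f$ replicas. It follows that $G_N$ has $\Theta(N^f)$ copies, and that $O(N^{f-1})$ of them meet any given replica. At least $N^f$ copies contain $z$.

Call the vertices of $\bigcup_i\partial P_i$ *hubs*. Define two graphs in $\mathcal C$:

- $G'$ is $G_N$ with all edges at $z$ deleted.
- $G''$ is $G_N$ with one edge deleted at each hub adjacent to $z$. The deleted edge leads to the first replica of some petal.

Then $G''$ has $\Theta(N^f)$ copies, and a constant fraction of them contain $z$. The counts of $G'$ and $G''$ differ by $\Omega(N^f)$.

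Let $D$ consist of the first replicas and all vertices that are neither hubs nor in replicas. Then $z\in D$, $|D|=O(1)$, and only hubs have edges into $D$ from outside. The two graphs agree away from $D$, and each hub has the same degree in both, at least $N-1$.

Randomize the identifiers and the neighbor lists. Answers on $G'$ and $G''$ can be coupled to agree until a query names or returns a vertex of $D$. Among the first $N/4$ queries, each is the first to do so with probability $O(1/N)$. This is because the identifiers of $D$ are uniform among the unseen identifiers, and the entries of a hub's list that lead into $D$ are uniform among its unread entries.

Suppose an algorithm makes at most $cN$ expected queries on $G''$. By Markov's inequality, it touches or outputs a vertex of $D$ with probability $O(\sqrt c+1/N)$. For small $c$ it can neither output $z$ often enough nor distinguish $G''$ from $G'$. ∎

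## 4. Sampling exposed patterns

We prove (I) and (II). Let $w\ge\mathrm{wcol}_h(G)$ be the bound supplied by the class. Let $\lhd$ be an order that witnesses it. The crawler knows $w$ but not $\lhd$.

We first build a substitute order that is cheap to evaluate on average. We then give each vertex a short list of partial copies, and assemble a copy from the lists of $f$ random vertices.

### 4.1 Crawling around expensive vertices

A breadth-first search can spend its whole budget behind a few vertices. The next lemma detects such vertices and avoids them. Put $\sigma=2hw^2$.

**Lemma 4.1 (pruned search).** *Let $\mathcal P$ be a deterministic procedure that costs $c(u)$ queries at $u$ and, among other things, reads the neighbor list of $u$. There is a deterministic procedure that, given $v$, finds a set $S_v\not\ni v$ with $|S_v|\le\sigma$ and runs $\mathcal P$ at every vertex within distance $h$ of $v$ in $G-S_v$. Its costs, summed over $v$, are at most $8w^3\sum_uc(u)$.*

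*Proof.* For $T=1,2,4,\dots$, set $S=\emptyset$ and perform up to $w$ rounds. A round is a breadth-first search of depth $h$ from $v$ in $G-S$ that runs $\mathcal P$ at each vertex. If it finishes within $(w+1)T$ queries, return $S$.

Otherwise interrupt it at that budget. Charge each query to the vertex at which $\mathcal P$ was being run. Add to $S$ every vertex other than $v$ whose search subtree has charge at least $T$. At most $w+1$ vertices are added per depth, so $|S|\le hw(w+1)\le\sigma$.

Let $B$ be the set of vertices that weakly reach $v$ under $\lhd$, and let $c(B)=\sum_{u\in B}c(u)$. Let $S^*$ be the set of at most $w-1$ other vertices that $v$ weakly reaches. The tree path to any vertex outside $B$ contains a vertex above $v$, and the first such vertex lies in $S^*$.

Suppose $T\ge c(B)$. An interrupted round charges at least $wT$ outside $B$, so it adds a new member of $S^*$ to $S$. Hence one of the $w$ rounds finishes. The total cost is at most $4c(B)w(w+1)\le8w^2c(B)$. Finally, each $u$ belongs to $B$ for at most $w$ choices of $v$. ∎

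### 4.2 A locally computable order

Fix integers $g\ge2$ and $K\ge1$. We write $\mathrm{poly}$ for a quantity bounded by $(gw)^{C}$, where $C$ depends only on $H$ and $\mathcal C$.

Let $V_0=V$, and let $\mathcal P_0$ read a neighbor list. The costs of $\mathcal P_0$ sum to $n+|E|\le2wn$. Let $\mathcal P_{i+1}$ be the pruned search built from $\mathcal P_i$.

A *fan* at $v$ is a set of paths from $v$, of lengths between $1$ and $h$, that share only $v$. Put $v\in V_{i+1}$ if $v\in V_i$ and $G-S_v$ contains a fan of $(g+1)w$ paths from $v$ to $V_i$. Here $S_v$ is the set found by $\mathcal P_{i+1}$. By induction, $\mathcal P_i$ decides membership in $V_1,\dots,V_i$.

**Lemma 4.2.** *We have $|V_i|\le ng^{-i}$. Order the vertices by the last $V_i$ that contains them, breaking ties by identifier. In this order $\prec$, each vertex weakly reaches at most $W=\mathrm{poly}$ vertices.*

*Proof.* Consider the fan at $v\in V_{i+1}$. Fewer than $w$ of its paths contain a vertex above $v$ under $\lhd$. The ends of the others are at least $gw$ vertices of $V_i$ that weakly reach $v$ under $\lhd$. Double counting gives $gw|V_{i+1}|\le w|V_i|$.

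If $u\in V_i\setminus V_{i+1}$, all vertices $\succ u$ lie in $V_i$. A fan from $u$ to such vertices therefore has at most $A=(g+1)w+\sigma$ paths.

Fix $v$, and consider the vertices $z\succ v$ joined to $v$ by a path of length at most $h$ whose interior is $\prec v$. Take a shortest-path tree of such paths, with these vertices as its leaves. An internal vertex with $k$ children has a fan of $k$ paths to higher vertices, so $k\le A$. There are thus at most $A^h$ leaves.

A path witnessing weak reachability splits, at its successive maxima, into at most $h$ paths of this kind. So $W=(1+A^h)^h$ suffices. ∎

Each level shrinks by a factor $g$, while the cost grows by a factor $8w^3$ that does not depend on $g$. This is what makes the order affordable. From now on all comparisons refer to $\prec$.

Let $t(v)$ be the cost of $\mathcal P_{K+1}$ at $v$. By Lemma 4.1,
$$\frac1n\sum_vt(v)\le2w(8w^3)^{K+1}.\tag{1}$$
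The inequality $t(u)\le T$ can be tested with $T$ queries, by interrupting the procedure.

**Lemma 4.3.** *With $\mathrm{poly}\cdot t(v)$ queries one can find sets $U_v$ and $X_v$, with $|X_v|\le\mathrm{poly}$, and run $\mathcal P_K$ on all of $U_v$, so that the following holds. If $Q$ is a connected set of at most $h$ vertices and $v$ maximizes $t$ on $Q$, then $Q\subseteq U_v$ and all neighbors of $Q$ lie in $U_v\cup X_v$.*

*Proof.* Call $v$ a center of depth $0$, and run $\mathcal P_{K+1}$ at each center. If $u$ is a center of depth less than $h$, every $s\in S_u$ with $t(s)\le t(v)$ becomes a center of the next depth. At most $(\sigma+1)^h$ vertices are tried. Let $U_v$ be the union of the searched balls and $X_v$ the union of the sets $S_u$.

Follow a path of length at most $h$ that starts at $v$ and stays in $Q$, except possibly for its last vertex. Each successive vertex lies in the ball of the current center $u$ or in $S_u$. In the second case, if the vertex is in $Q$, it becomes the current center. ∎

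The crawler now knows every edge at a vertex of $U_v$. It can compare two vertices of $U_v$ whenever one of them lies outside $V_K$.

### 4.3 Short lists of partial copies

There are finitely many petal families, and their blow-ups are nested. Choose a constant $N$ such that any family whose $N$-fold blow-up lies in $\mathcal C$ is duplicable. Put $M=h(N+1)W+1$.

Let $P\subseteq V(H)$ be connected. An *image* of $P$ is an injective map $y:P\cup\partial P\to V$ that preserves the edges with an end in $P$. Its *core* is $y(P)$, its *top* is the highest core vertex, and its *attachments* are the vertices of $y(\partial P)$. Two images of $P$ are *parallel* if they agree on $\partial P$. We write $y|P'$ for the restriction of $y$ to $P'\cup\partial P'$.

- An image is a *piece* if all its attachments lie above its top.
- A piece is *big* if the pieces parallel to it have at least $M$ distinct tops.
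- A piece $y$ on $P$ is *rigid* if there is no connected $P'\subsetneq P$ for which $y|P'$ is a big piece.

**Lemma 4.4.** *The information in Lemma 4.3 determines a list $Y(v)$ of at most $\mathrm{poly}$ images, each with $v$ in its core. Every rigid piece whose core avoids $V_K$ belongs to some $Y(v)$.*

*Proof.* An image $y$ of $P$ is a *candidate* if two conditions hold:

- its core contains $v$ and lies in $U_v\setminus V_K$;
- each attachment is either in $X_v$, or in $U_v$ and above the top.

Let $P'\subsetneq P$ be connected, so that $\partial P'\cap P\neq\emptyset$. An *alternative* for $(y,P')$ is an image parallel to $y|P'$ whose core lies in $U_v$ and below every vertex of $y(\partial P'\cap P)$. Discard $y$ if, for some $P'$, the image $y|P'$ is itself an alternative and the alternatives have at least $M$ distinct tops. Let $Y(v)$ list the remaining candidates in a fixed order. This needs no further queries.

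If $y$ is a piece, then every alternative is a piece. So rigid pieces are never discarded. By Lemma 4.3, a piece whose core avoids $V_K$ is a candidate at a core vertex that maximizes $t$.

To bound $|Y(v)|$, fix $P$ and the relative order of its images. The top is weakly reachable from $v$, so it has at most $W$ possible values. Each attachment is weakly reachable from the top or lies in $X_v$, so it has at most $W+|X_v|$ values.

Place the other vertices $x\in P$ in decreasing order. Let $P'$ be the component of $x$ in $\{z\in P:y(z)\preceq y(x)\}$. All of $\partial P'$ is already placed, and this determines the set of alternatives. The image $y|P'$ is one of them, and its top is $y(x)$. As $y$ was not discarded, $y(x)$ has fewer than $M$ possible values. ∎

Call a copy $\phi$ *assembled* if there are $y_i\in Y(v_i)$, for $i=1,\dots,f$, that are restrictions of $\phi$ and whose domains cover $V(H)$.

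**Lemma 4.5.** *If $H$ is exposed, at most $\mathrm{poly}\cdot n^f(n^{-1}+g^{-K})$ copies are not assembled.*

*Proof.* Given a copy $\phi$ and $x\in V(H)$, let $P_x$ be the component of $x$ in $\{z:\phi(z)\preceq\phi(x)\}$. The restrictions of $\phi$ that are pieces are exactly the $\phi|P_x$. Two sets $P_x$ that meet or are adjacent are nested. Hence the minimal sets $P_{x_1},\dots,P_{x_j}$ that give big pieces form a petal family, and these pieces are rigid.

This family is duplicable. To see this, choose $N$ parallel pieces for each petal, one at a time, with cores that avoid the image of $\phi$ and all earlier cores. At most $h(N+1)$ vertices must be avoided. A core vertex weakly reaches its top, so these vertices rule out at most $h(N+1)W<M$ tops. The choice is therefore always possible, and $G$ contains the $N$-fold blow-up. In particular $j\le f$.

Suppose $j=f$ and no $\phi(x_i)$ lies in $V_K$. Then the cores avoid $V_K$, so the $f$ pieces are listed by Lemma 4.4. They cover $V(H)$ because $H$ is exposed. Thus $\phi$ is assembled.

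For the other copies, fix the relative order of the images and the vertices $x_1,\dots,x_j$. There are at most $n^{f-1}+fn^fg^{-K}$ choices for $\phi(x_1),\dots,\phi(x_j)$. Place the remaining vertices $x$ in decreasing order.

- If $P_x$ contains some $x_i$, then $\phi(x)$ is weakly reachable from $\phi(x_i)$ and has at most $W$ values.
- Otherwise $\phi|P_x$ is not big. Its attachments are already placed, so $\phi(x)$ has fewer than $M$ values. ∎

### 4.4 The sampler

Let $Z=\mathrm{poly}$ be an integer that bounds the list lengths and the factor in Lemma 4.5. A *certificate* for $\phi$ is a tuple $(v_i,k_i)_{i\le f}$ such that the $k_i$-th entries of the lists $Y(v_i)$ assemble $\phi$. Order certificates by $\max_it(v_i)$, and then lexicographically.

> **Algorithm 1: Assembly trial.**
> 1. Draw $v_1,\dots,v_f$ uniformly from $V$ and $k_1,\dots,k_f$ uniformly from $\{1,\dots,Z\}$.
> 2. Compute the lists $Y(v_i)$. Fail unless the tuple is a certificate for some copy $\phi$.
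> 3. Compute $Y(u)$ for every $u$ in the image of $\phi$ with $t(u)\le\max_it(v_i)$.
> 4. Return $\phi$ if the drawn certificate is its least one. Otherwise fail.

*Proof of Theorem 3.1 (I) and (II).* Every vertex in a certificate lies in the image of $\phi$. So step 3 reveals all certificates that could precede the drawn one. Each assembled copy is therefore returned with probability exactly $(nZ)^{-f}$. By (1), the expected cost is $\mathrm{poly}\cdot(8w^3)^K$.

Suppose $g^K\ge n$. Then at most $2Zn^{f-1}$ copies are not assembled, and we define a second trial for them. With probability
$$2Zn^{f-1}(nZ)^{-f}\le2/n,$$
read all of $G$, which takes $O(n\log n+wn)$ expected queries. Then draw a uniform index in $\{1,\dots,2Zn^{f-1}\}$ and return the unassembled copy with that index, if there is one. In all other cases fail.

A fair mixture of the two trials returns every copy with probability $\frac12(nZ)^{-f}$. An exact sample thus costs
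$$\mathrm{poly}\cdot(8w^3)^K\cdot\log n\cdot\frac{n^f}{\#H}.$$
For a nowhere dense class, take $K$ to be a large constant and $g=\lceil n^{1/K}\rceil$, and use $w=n^{o(1)}$. For bounded expansion, take $K=\lceil\sqrt{\log_2n}\,\rceil$ and $g=2^K$. This proves (I).

For (II), take $g=2^K$, so that $Z=2^{O(K)}$. Choose $K=O(\sqrt{\log(R/\varepsilon)})$ with $2Z\,2^{-K^2}\le\varepsilon/R$. If $n\le2^{K^2}$, use the exact sampler. Otherwise at most $\varepsilon\,\#H$ copies are not assembled, and Algorithm 1 alone suffices. In both cases the cost is $R\,2^{O(K)}$. ∎

## 5. Branching Frontier Sampling

Graphs of small degeneracy need not form a nowhere dense class, so Theorem 3.1 does not cover them. Here we treat them by a different method, which has no overhead that grows with $n$.

Let $a$ be the independence number of $H$ and $\rho$ its fractional edge cover number. By duality, $\rho$ is the maximum of $\sum_z\omega_z$ over weights $\omega\ge0$ with $\omega_x+\omega_y\le1$ on every edge $xy$.

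**Theorem 5.1.** *Let $\kappa$ be a given integer upper bound on the degeneracy of $G$. There are trials with $O(1)$ expected queries that return each copy of $H$ with probability exactly*

**(I)** $n^{-a}(24\kappa)^{-(h-a)}$, *using random vertices;*

**(II)** $|E|^{-a}(24\kappa)^{-2(\rho-a)}$, *using random edges.*

*Neither trial needs to know $n$, $|E|$ or $\#H$.*

The probability in (I) is best possible up to a constant when $h\le\kappa\le n/2$. Indeed, a $\kappa$-clique joined to $n-\kappa$ independent vertices has $\Omega(n^a\kappa^{h-a})$ copies.

The true degeneracy satisfies $\kappa^2\le|E|$. With this value, (II) recovers the cost $O(|E|^\rho/\#H)$ of [3] and improves it by a factor $(|E|/\kappa^2)^{\rho-a}$.

### 5.1 From vertices to edges

Let $\Gamma$ be a finite simple graph that has an orientation with out-degrees at most $\kappa$. Put $\lambda=8\kappa$ and $\mu(v)=\deg_\Gamma(v)+\lambda$. The neighbors of $v$ are stored in $D(v)$ slots, one slot per neighbor, and the remaining slots are empty.

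A *draw* at $v$ picks uniformly among these slots and $\lambda$ extra positions. A *step* repeats draws until it finds a neighbor, to which it moves, or an extra position, where it stops. It moves to each neighbor with probability $1/\mu(v)$ and stops with probability $\lambda/\mu(v)$. Its number of draws has mean $(D(v)+\lambda)/\mu(v)$ and is independent of the outcome.

Grow a tree $T$ from a leaf $o$ attached to a walker at $v$. Each walker makes two independent steps from its position. A move creates a child walker, and a stop creates a leaf. Give all tree vertices independent uniform keys in $(0,1)$. A walker $x$ whose two steps take $s_x$ draws has *label* $s_x+\mathrm{key}(x)$.

Match leaves to walkers greedily. Consider the pairs (leaf, walker) in increasing order of the largest label on the path between them, breaking ties by keys. Match a pair if both members are still free.

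A *cluster at level $\tau$* is a component of the forest induced by the leaves and the walkers of label at most $\tau$. The pairs considered up to level $\tau$ are exactly the pairs inside such clusters. So at level $\tau$ the matching in a cluster depends on that cluster alone, and it exhausts either its leaves or its walkers.

Counting degrees in a cluster with $\beta$ outgoing edges gives
$$\#\text{leaves}-\#\text{walkers}=2-\beta.\tag{2}$$
In particular, a cluster with a free leaf has at most one outgoing edge.

> **Algorithm 2: Branching Frontier Sampling from $v$.**
> 1. Start with the cluster $\{o\}$. Its *frontier* is the set of adjacent walkers.
> 2. While $o$ is free and the frontier is nonempty:
>    - Complete the steps of the single frontier walker, and let $\tau$ be its label.
>    - Grow the cluster of $o$ to level $\tau$, allowing each walker met at most $\lfloor\tau\rfloor$ draws in total.
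>    - Compute the matching in the cluster.
> 3. If $o$ is matched to a walker at $u$, make a fresh step from $u$ and return the edge traversed, if any. Otherwise fail.

**Lemma 5.2.** *For every directed edge $e$ of $\Gamma$,*
$$\sum_v\Pr\nolimits_v[\text{return }e]=\frac1{3\lambda},\qquad\sum_v\mathbb E_v[\text{draws}]\le9\sum_v\Bigl(1+\frac{D(v)}\lambda\Bigr).$$

*Proof.* **The tree is finite.** Let $Q(u,v)=1/\mu(u)$ for adjacent $u,v$, and $Q(u,v)=0$ otherwise. For a function $\xi$ and an edge oriented from $u$ to $v$,
$$2|\xi_u\xi_v|\le\tfrac13(\xi_u^2+\xi_v^2)+\tfrac83\xi_u^2.$$
Summing over edges gives $|\langle\xi,Q\xi\rangle_\mu|\le\frac13\langle\xi,\xi\rangle_\mu$. As $Q$ is self-adjoint in $\ell^2(\mu)$, its norm is at most $1/3$. The expected number of walkers in generation $k$ is $(2Q)^k\mathbf 1(v)$, which is summable.

**Re-rooting.** Let $\mathbb E^*_u$ refer to the tree grown from a walker $c$ at $u$ that makes three steps. The label of $c$ is drawn independently from the usual two-step law. View all trees as plane trees. We claim that for any nonnegative function $F$ of a tree with a marked leaf and a marked walker,
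$$\sum_v\mathbb E_v\sum_{\text{walkers }x}F(T,o,x)=\sum_u\frac{\mu(u)}{3\lambda}\,\mathbb E_u^*\sum_{\text{leaves }i}F(T,i,c).\tag{3}$$

To check this, fix a marked tree with $k$ walkers and fix their positions. On the left it occurs once, with probability $\lambda^{k+1}\prod\mu^{-2}$, the product being over the walkers. On the right it occurs three times, once for each choice of the first edge at $c$. Each occurrence has probability $\lambda^{k+2}\mu(u)^{-1}\prod\mu^{-2}$. Given the positions, labels and keys have the same law on both sides. This proves (3).

**The output.** By (2), the whole tree has more leaves than walkers, so every walker is matched. Let $F$ indicate that $i$ is matched to $x$ and that $x$ is at $u$. Then (3) shows that $u$ is selected with total probability $\mu(u)/(3\lambda)$. The fresh step gives each edge out of $u$ total probability $1/(3\lambda)$. It uses $\sum_u(D(u)+\lambda)/(3\lambda)$ expected draws in total.

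**The cost.** Charge each leaf to the walker whose label is the level at which the leaf is matched. If it is never matched, charge it to the walker of largest label. Just below the label of $x$, each of the three clusters adjacent to $x$ has at most one free leaf, by (2). So at most three leaves are charged to $x$.

If $o$ is charged to $x$, step 2 makes at most $\sum_y\min(s_x,s_y)$ draws, the sum being over all walkers. Let $\xi_j(u)$ be the probability that two steps at $u$ take at least $j$ draws. By (3), the total expected cost of step 2 is at most
$$\frac1\lambda\sum_u\mu(u)\,\mathbb E^*_u\sum_y\min(s_c,s_y)=\frac1\lambda\sum_{j\ge1}\Bigl(\langle\xi_j,\mathbf 1\rangle_\mu+\sum_{k\ge1}3\cdot2^{k-1}\langle\xi_j,Q^k\xi_j\rangle_\mu\Bigr).$$
Since $\|Q\|\le1/3$ and $0\le\xi_j\le1$, this is at most
$$\frac4\lambda\sum_j\langle\xi_j,\mathbf 1\rangle_\mu=\frac8\lambda\sum_u(D(u)+\lambda).\qquad∎$$

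### 5.2 From edges to patterns

*Proof of Theorem 5.1.* Put $(S,b)=(n,h-a)$ in case (I) and $(S,b)=(|E|,2(\rho-a))$ in case (II). We construct a trial that returns each homomorphism with probability $S^{-a}(3\lambda)^{-b}$. Rejecting non-injective outputs then proves the theorem. We use induction on the number of vertices and edges of $H$, allowing isolated vertices in case (I).

**Case (I).** If $H$ has no edges, draw $h$ vertices. If some edge can be deleted without raising $a$, sample the smaller pattern and test that edge. Otherwise take any edge $xy$. Deleting it creates an independent set of size $a+1$ that contains both ends, so $a(H-x)=a(H-y)=a$.

**Case (II).** If $a=\rho$, Lemma A.1 gives $a$ edges that cover $V(H)$. Map them to independent random edges and test the result. If $a<\rho$, take the edge $xy$ supplied by that lemma.

In the remaining situations, both $H-x$ and $H-y$ have parameters $a$ and $b-1$. Let $\Gamma$ be the bipartite graph whose sides are the homomorphisms of $H-x$ and those of $H-y$. Each homomorphism $\phi$ of $H$ is an edge of $\Gamma$, joining its two restrictions.

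Fix a degeneracy order of $G$. Direct the edge $\phi$ away from the restriction that retains the lower of $\phi(x)$ and $\phi(y)$. All out-degrees in $\Gamma$ are then at most $\kappa$.

For a homomorphism $\psi$ of $H-x$, let
$$D(\psi)=\min_{z\sim x}\deg\psi(z).$$
Its slots are the neighbors of a vertex $\psi(z)$ that attains this minimum. A slot is nonempty if mapping $x$ to it extends $\psi$. Computing $D(\psi)$, or testing a slot, takes at most $h$ queries. The other side of $\Gamma$ is treated symmetrically. Lemma A.2 gives $\sum_\psi D(\psi)=O(S^a\kappa^b)$.

Flip a fair coin and run the trial for $H-x$ or for $H-y$. Each vertex of $\Gamma$ appears with probability $p/2$, where $p=S^{-a}(3\lambda)^{1-b}$. Run Algorithm 2 from that vertex. Each edge has two orientations, so by Lemma 5.2 it is returned with probability $p/(3\lambda)$, as required.

The additional expected number of draws is at most
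$$\frac{9p}2\sum_\psi\Bigl(1+\frac{D(\psi)}\lambda\Bigr)=O(1),$$
since the probabilities $p/2$ sum to at most one. ∎

## 6. Estimators

**Counts.** Each exact trial above succeeds with probability $p\,\#H$, where $p$ is known once $n$ or $|E|$ is known. The number of trials until $k$ successes has mean $k/(p\,\#H)$ and relative standard deviation at most $k^{-1/2}$. By Chebyshev's inequality, $O(\varepsilon^{-2})$ exact samples estimate $\#H$ within a factor $1\pm\varepsilon$ with probability $2/3$.

**Label densities.** Repeated exact samples are independent. If a fraction $\theta$ of the copies carry some label, its empirical frequency in $B$ samples has normalized root mean square error $\sqrt{(1/\theta-1)/B}$. This holds whether or not $G$ is connected.

**Starting in steady state.** Section 4.5 of [1] raises the problem of sampling vertices in proportion to their degrees. Theorem 5.1(I) with $H=K_2$ does so with $O(\kappa/d)$ expected queries. The stationary law of $m$-dimensional FS has one uniformly chosen coordinate that is degree-biased, while the others are uniform. One such sample therefore starts FS exactly in steady state.

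## 7. Related work

**Sublinear sampling.** With random edges, Assadi, Kapralov and Khanna [2] count any pattern at cost about $|E|^\rho/\#H$. Fichtenberger, Gao and Peng [3] sample exactly at that cost, and [8] refines it using the counts of stars and odd cycles. Without random edges, [9] treats Hamiltonian patterns, using trials much as we do. Exact edge sampling in general graphs is settled in [10], given an estimate of $|E|$.

The closest results for sparse graphs concern edges [11] and cliques [12, 13]. They match the cost in Theorem 5.1(I) for these patterns up to polylogarithmic factors, with approximate guarantees. Our graph $\Gamma$ generalizes the auxiliary graph on $(k-1)$-cliques of Eden, Ron and Rosenbaum [13].

Theorem 3 in the arXiv version of [11] states that pointwise almost uniform edge sampling in trees needs $\Omega(\log n/\log\log n)$ queries in expectation. Theorem 5.1 contradicts that wording. As we read it, the argument there concerns a fixed cap on the number of queries. The same distinction is made explicitly for cliques in [13].

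**Sparse classes.** The extremal exponent $f$ is not new. It is studied for highly connected patterns by Eppstein [14], for surfaces in [15], for nowhere dense classes in [6], and for bounded expansion by Liu [7]. The blow-up argument in Lemma 4.5 follows this tradition. The passage from fans to weak reachability in Lemma 4.2 is due to Dvořák [16] and to Kierstead and Yang [17].

Testers for $H$-freeness in planar graphs [18] and in classes of bounded expansion [19] find one copy in a graph that is far from having none. They do not sample uniformly or count. To our knowledge, the exposure criterion and the local construction of the order are new.

**Borrowed techniques.** Budgeted searches followed by deletions appear in local cut algorithms [20]. Peeling a graph into levels is standard [21]. Rare exhaustive computation is used to make samplers exact in [22]. Our stopping probability is the restart probability of [23]. Identity (3) is a form of the mass transport principle, and the use of a matching to remove a bias follows Holroyd and Peres [24].

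## 8. Discussion and future work

In a nowhere dense class, a crawler can sample a pattern at nearly the extremal rate unless an extremal blow-up contains a vertex that is neither in a replica nor adjacent to one. Under degeneracy alone, every pattern can be sampled from random vertices at the extremal rate, up to a constant.

Our costs are expectations, and the constants in Section 4 are large. We have not tested either sampler on real networks.

Two questions remain open. The first is whether the factor $2^{O(\sqrt{\log n})}$ can be removed for bounded expansion. The second is the optimal dependence on $\#H$ when $f\ge2$ and the count is far below its maximum. We make no claim of optimality in that range.

## Appendix A. Two lemmas on patterns

We use the fact that the extreme points of the linear program defining $\rho$ have coordinates in $\{0,\frac12,1\}$ [25].

**Lemma A.1.** *Let $H$ have no isolated vertices. If $a=\rho$, then $a$ edges cover $V(H)$. If $a<\rho$, there is an edge $xy$ such that each of $H-x$ and $H-y$ has no isolated vertices, independence number $a$, and fractional edge cover number $\rho-\frac12$.*

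*Proof.* Let $I$ be a maximum independent set.

Suppose $a=\rho$. Assume some $A\subseteq V(H)\setminus I$ has fewer than $|A|$ neighbors in $I$. Starting from the indicator of $I$, give weight $\frac12$ to $A$ and to these neighbors. This is feasible and has value above $\rho$, a contradiction. So Hall's theorem matches $V(H)\setminus I$ into $I$. Adding one edge at each unmatched vertex of $I$ gives the cover.

Suppose $a<\rho$. Take a half-integral optimum $\omega$ with the fewest coordinates equal to $\frac12$, and let $F$ be the set of these coordinates. Then $F\neq\emptyset$, and its outside neighbors have weight $0$. So any feasible weights in $[0,1]$ on $H[F]$ can be substituted into $\omega$. By minimality, the constant $\frac12$ is the unique optimum on $H[F]$. In particular $H[F]$ is not bipartite.

Let $\omega'$ be any optimum for $H$. The weights equal to $\frac12$ on $F$ and to $(\omega+\omega')/2$ elsewhere are feasible. So $\omega'$ has no more weight than $\omega$ outside $F$. Hence $\omega'$ is optimal on $H[F]$, and it equals $\frac12$ there.

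As $H[F]$ is not bipartite, it has an edge $xy$ that avoids $I$. Thus $a(H-x)=a$. No vertex has $x$ as its only neighbor, since otherwise some optimum would give $x$ weight $0$.

An optimum for $H-x$, extended by $0$ at $x$, is feasible but not optimal for $H$. By half-integrality, $\rho(H-x)\le\rho-\frac12$. Restricting $\omega$ gives equality. The same argument applies to $y$. ∎

**Lemma A.2.** *For the vertex $x$ chosen in Section 5.2, and likewise for $y$,*
$$\sum_{\psi}\min_{z\sim x}\deg\psi(z)=O(S^a\kappa^b),$$
*where $\psi$ ranges over the homomorphisms from $H-x$ to $G$.*

*Proof.* We may take $\kappa$ to be the true degeneracy. Then $\kappa\le n$ and $\kappa^2\le|E|\le2\kappa n$.

A degeneracy order and a map $\psi$ orient $H-x$ acyclically, from lower images to higher ones. Fix one of the $O(1)$ possible orientations, and let $I$ be its set of sources, which is independent. Once a set containing $I$ has been placed, each remaining vertex has at most $\kappa$ possible images, taking the vertices in topological order.

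Let $J=I$ if $I$ contains a neighbor of $x$, and let $J=I\cup\{x\}$ otherwise. Then $J$ is independent in $H$, so $j=|J|\le a$.

**Case (I).** If $x\in J$, bound the degree by $n$. The sum is then at most $n^j\kappa^{h-j}$. Otherwise use a neighbor $z\in I$ of $x$. Summing $\deg\psi(z)$ over the choices of $\psi(z)$ gives $|E|\le2\kappa n$, so the sum is at most $2n^j\kappa^{h-j}$. Both bounds are at most $2n^a\kappa^{h-a}$.

**Case (II).** For $A\subseteq J$, give weight $1$ to $A$, weight $0$ to $\partial A$, and weight $\frac12$ elsewhere. This is feasible, so $|A|-|\partial A|\le2\rho-h$. By the defect form of Hall's theorem, at least $j-(2\rho-h)$ vertices of $J$ can be matched. Hence there are $j$ edges, one at each vertex of $J$, that cover all but at most $2\rho-2j$ vertices of $H$.

If $x\in J$, let $xz$ be its chosen edge. The sum of $\deg\psi(z)$ counts pairs consisting of $\psi$ and a neighbor of $\psi(z)$. Such a pair is determined by $j$ edges of $G$ and the images of the uncovered vertices. There are at most $|E|^j\kappa^{2\rho-2j}$ of them.

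If $x\notin J$, apply the same covering argument in $H-x$. By Lemma A.1 it leaves at most $2\rho-1-2j$ vertices uncovered. Take a neighbor $z\in I$ of $x$, and replace its chosen edge by the edge from $\psi(z)$ to the extra neighbor being counted. This uncovers at most one more vertex, which is not a source. The same bound follows.

Since $j\le a$ and $\kappa^2\le|E|$, this bound is at most $|E|^a\kappa^{2(\rho-a)}$. ∎
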